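\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{{Theorem}}
\newtheorem{definition}{{Definition}}
\newtheorem{remark}{{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{Stable and Self-Enforcing Efficiency in Communication Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when selfish users who observe only their own
states can be held at a Pareto-optimal operating point by a stable
and self-enforcing protocol. Stable means that the mean-square
response of the actions is at most proportional to the mean-square
observation error. Self-enforcing means that no deviator can exceed
its target payoff by more than a constant multiple of the error. We
consider interior operating points of smooth games with scalar
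actions, in which interference is mutual, the interference graph is
connected, and every user can jam its neighbors. First, we show that
no such protocol exists, even with message exchanges, if the graph is
a star or if all users interfere in the same proportions, as they do
in linearly coupled games. Second, we prove that these are the only
obstructions for sufficiently patient users. In every other case we
construct a synchronous randomized protocol, designed offline for the
given game, that uses no channel except the interference itself.
Without errors, it is an exact Nash equilibrium of the discounted
repeated game and plays the target in every slot. Third, we show that
adversarial errors of size $\sigma$ cost this protocol $O(\sigma^2)$
in welfare, whereas a loss of order $\sigma$ is unavoidable in the two
exceptional cases. For random access, the exceptional conflict graphs
are exactly the complete graphs and the stars.
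\end{abstract}

\section{Introduction}
A protocol for sharing a communication resource is expected to be
efficient, to recover from disturbances, and to give its users no
reason to depart from it. It is also desirable that each user can run
it from local measurements alone. The game-theoretic literature has
approached these goals in two ways, through beliefs and through
punishments.

Belief-based approaches use the conjectural equilibrium (CE)
\cite{Wellman}. Su and van der Schaar \cite{LCG} introduced linearly
coupled games, in which a user's action affects all its competitors in
the same proportion. For the games with a common linear state, they
showed that properly initialized linear beliefs make the Pareto
boundary globally stable without real-time messages. Random access is
treated in \cite{RA}, and a recent learning foundation for conjectures
is given in \cite{Light}. However, the slopes of these beliefs need not
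be correct in the sense of \cite{Bresnahan}, and a user who notices
this can profit. Consider $N$ users with utilities
$a_n^\beta(\mu-\sum_m a_m)$ and the symmetric efficient beliefs of
\cite{LCG}. A user who sends $N$ times its assigned rate multiplies its
steady-state utility by $N^\beta/(1+\beta-\beta/N)$, because the others
back off.

Punishment-based approaches use repeated games. Permanent punishments
\cite{Etkin} deter deviations but do not survive an observation error.
Temporary punishments \cite{Green} survive errors at a cost in
efficiency. When only an aggregate of the actions is observed, such a
cost is known to be unavoidable in several models
\cite{Holmstrom,RMM,Sannikov}. When deviators can be told apart, folk
theorems hold under public monitoring \cite{FLM} and under private
monitoring, with \cite{KM} or without \cite{Sugaya} communication.
These theorems assume finite action sets and a known law for the
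signals, and in general they reach efficiency only in the limit of
patient users. Exact efficiency at a fixed discount factor is obtained
in \cite{Xiao,Zame}, using a public signal and time sharing.

In this paper, we ask when a Pareto-optimal operating point can have
both the stability of the first approach and the incentives of the
second. We answer this question for interior operating points of smooth
games with scalar actions, mutual interference on a connected graph,
and the ability to jam one's neighbors. The main contributions are as
follows. First, the two properties are incompatible if the coupling is
proportional or the graph is a star. Thus, no change of beliefs,
dynamics or messages can remove the weakness described above from a
linearly coupled game. Second, in all the remaining games the two
properties are compatible for sufficiently patient users, and no
message channel, public signal or monetary transfer is needed. This is
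our main result. The equilibrium is exact at a fixed discount factor,
and the observation errors need not obey any statistical model. Third,
we determine the best possible sensitivity to errors in both cases. In
addition, our protocol makes the efficient linear beliefs of
\cite{LCG} correct to first order.

Section II gives the model and examples. Section III proves the
impossibility result. Section IV constructs and analyzes the protocol
and completes the characterization in Theorem \ref{th:main}. Section V
concludes the paper.

\section{Game Model}
In this section, we describe the games and the protocols under study,
and then apply the definitions to some standard networks.

\subsection{Communication Games on an Interference Graph}
Let $\mathcal{N}=\{1,\ldots,N\}$, $N\geq2$, be the set of users. User
$n$ chooses $a_n\in\mathcal{A}_n=[0,\bar a_n]$, and
$\mathcal{A}=\times_n\mathcal{A}_n$. As in \cite{LCG}, its utility
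depends on the other users through a real-valued state:
\[
u_n(\ba)=f_n(a_n,s_n(\ba)),
\]
where $f_n$ and $s_n$ are continuous. Fix a \emph{target} $\ba^*$ in
the interior of $\mathcal{A}$. Write $s_n^*=s_n(\ba^*)$,
$u_n^*=u_n(\ba^*)$, $s'_{nm}=\partial s_n(\ba^*)/\partial a_m$ and
$\bx=\ba-\ba^*$. Our assumptions are the following.

\textbf{B1:} $s_n$ and $f_n$ are twice continuously differentiable near
$\ba^*$ and $(a_n^*,s_n^*)$, respectively, and
$\eta_n=\partial f_n(a_n^*,s_n^*)/\partial s_n>0$.

\textbf{B2:} For $m\neq n$, $s_n$ is non-increasing in $a_m$, and
$s'_{nm}<0$ if and only if $s'_{mn}<0$. In this case $m$ and $n$ are
\emph{neighbors}, written $m\sim n$. The resulting \emph{interference
graph} $G$ is connected.

\textbf{B3:} $\ba^*$ is Pareto-optimal in $\mathcal{A}$.

\textbf{B4:} There is $\kappa>0$ such that
$u_n(\ba)\leq u_n^*-\kappa$ whenever a neighbor $m$ of $n$
\emph{jams}, i.e. plays $\bar a_m$.

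We assume neither concavity nor equality of $s'_{nm}$ and $s'_{mn}$.

\begin{definition}
The coupling at $\ba^*$ is \emph{proportional} if there are positive
numbers $b_m,c_n$ with $|s'_{mn}|=b_m/c_n$ for all $m\neq n$. It is
\emph{anonymous} if it is proportional or if $G$ is a star, i.e. one
user belongs to every edge.
\end{definition}

Assumption A4 of \cite{LCG} requires that $s'_{mn}/s_m$ be the same for
all $m\neq n$. Hence linearly coupled games have proportional coupling,
with $b_m=s_m^*$, at every target with positive states. For any
anonymous coupling there are non-negative vectors $\mathbf{b}\neq0$ and
$\mathbf{c}$ such that
\begin{equation}\label{eq:anon}
c_n|s'_{mn}|=b_m,\quad\forall m\neq n.
\end{equation}
For a star with center $h$, take $b_h=1$, $c_h=0$, and $b_n=0$,
$c_n=1/|s'_{hn}|$ for $n\neq h$. Equation (\ref{eq:anon}) says that
every user can produce the same pattern $\mathbf{b}$ in the states of
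the others.

Let $J_{nm}=\partial u_n(\ba^*)/\partial a_m$, and let
$q_{nm}=-J_{nm}=\eta_n|s'_{nm}|$ for $m\neq n$. We recall the
first-order description of Pareto optimality; see \cite{Elliott} for
its network interpretation. By B3, no $\bx$ makes all entries of $J\bx$
positive. By Gordan's theorem, $\omega^TJ=0$ for some non-zero
$\omega\geq0$. If $\omega_n=0$, column $n$ shows that $\omega$ vanishes
at all neighbors of $n$. Since $G$ is connected, $\omega>0$.
Multiplying $f_n$ by $\omega_n$ affects none of our definitions, so we
assume from now on that $\omega=\mathbf{1}$ and call $\sum_nu_n$ the
\emph{welfare}. Then
\begin{equation}\label{eq:col}
J_{nn}=\sum_{m\neq n}q_{mn}>0,
\end{equation}
and $-J^T$ generates an irreducible Markov chain. Therefore, the left
null space of $J$ is spanned by $\mathbf{1}$, and $J\mathbf{v}=0$ for
some $\mathbf{v}>0$.

Throughout, $\|\cdot\|$ is the largest absolute entry, and $C$ is a
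constant that may change from line to line. By B1 and compactness, for
all $\ba\in\mathcal{A}$,
\begin{equation}\label{eq:taylor}
\big|u_n(\ba)-u_n^*-(J\bx)_n\big|+
\Big|s_n(\ba)-s_n^*-\sum_ms'_{nm}x_m\Big|\leq C\|\bx\|^2.
\end{equation}
In particular, the welfare loss at $\ba$ is at most $C\|\bx\|^2$.

\subsection{Stable and Self-Enforcing Protocols}
The game is played in slots $t=0,1,\ldots$, and user $n$ maximizes
$\E\sum_t\delta^tu_n(\ba^t)$, where $0<\delta<1$. After slot $t$, it
observes only
\[
\hat s_n^t=s_n(\ba^t)+\theta_n^t,\qquad|\theta_n^t|\leq1.
\]
The \emph{error} $\theta^t$ may be chosen by an adversary who knows the
entire play up to and including $\ba^t$, but not the users' later
random draws.

A \emph{protocol} assigns a possibly randomized strategy to each user.
It may depend on the game, the target and $\delta$. It is
\emph{message-free} if each user acts only on the slot number, its own
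past actions and observations, and its private random draws. A protocol
\emph{with messages} may also use shared randomness and arbitrary
communication, including a mediator who learns only what the users tell
it.

\begin{definition}
A protocol is \emph{stable of order} $\gamma>0$ if there is $C$ such
that, when all users comply,
\begin{equation}\label{eq:S}
\E\sum_t\delta^t\|\bx^t\|^2\leq C\,\E\sum_t\delta^t\|\theta^t\|^\gamma
\end{equation}
for every error process. It is \emph{stable} if it is stable of order
$2$.
\end{definition}

\begin{definition}
A protocol is \emph{self-enforcing} if there is $C$ such that, for
every user $n$, every strategy of $n$ and every error process,
\begin{equation}\label{eq:I}
\E\sum_t\delta^t\big[u_n(\ba^t)-u_n^*\big]\leq
C\,\E\sum_t\delta^t\|\theta^t\|
\end{equation}
when the other users comply.
\end{definition}

Stability is the finite-gain property of an exponentially stable linear
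system, such as the dynamics of \cite{LCG}. Setting $\theta=0$ in
(\ref{eq:S}) and (\ref{eq:I}) shows that a protocol with both
properties plays $\ba^*$ forever and is a Nash equilibrium of the
error-free repeated game.

\subsection{Illustrative Examples}
In random access on a connected conflict graph $G$, we have
$\mathcal{A}_n=[0,1]$ and
\[
u_n(\ba)=a_ns_n(\ba),\qquad s_n(\ba)=\prod_{m\sim n}(1-a_m).
\]
Every interior Pareto-optimal point satisfies B1-B4. The coupling is
anonymous exactly when $G$ is complete or a star.

In flow control, user $n$ sends at rate $a_n$ along a route $R_n$, and
link $l$ has service rate $\mu_l$ and load
$y_l=\sum_{m:l\in R_m}a_m$. The utility is the weighted ratio of
throughput to delay:
\[
u_n(\ba)=a_n^{\beta_n}s_n(\ba),\qquad
s_n(\ba)=\Big[\sum_{l\in R_n}\frac{1}{\mu_l-y_l}\Big]^{-1},
\]
with $s_n=0$ if a link of $R_n$ is saturated. Two users are neighbors
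if they share a link. If $G$ is connected and
$\bar a_n\geq\max_l\mu_l$, every Pareto-optimal point with positive
utilities satisfies B1-B4. A single common link gives proportional
coupling, and one long flow with disjoint cross flows gives a star. In
contrast, suppose that four flows share a link and flows $1$ and $2$
also share a second link. Then $s'_{12}s'_{34}>s'_{14}s'_{32}$, so the
coupling is not anonymous.

Finally, let $s_n=(\mu_n-\sum_m\tau_{nm}a_m)^+$ with positive cross
coefficients and $N\geq3$. At a target with positive states, anonymous
coupling forces
$\tau_{12}\tau_{23}\tau_{31}=\tau_{13}\tau_{32}\tau_{21}$. It therefore
occurs only for a set of coefficients of measure zero.

\section{Limits on the Stability of Self-Enforcing Protocols}
In this section, we bound the order of stability from above. The proof
adapts the budget-balance argument of Holmstr\"om \cite{Holmstrom}. Near
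a Pareto-optimal point, small changes of actions only redistribute
utility to first order, so they cannot punish all suspects at once.

\begin{theorem}\label{th:upper}
Assume B1-B3 and let $0<\delta<1$. If a self-enforcing protocol, with
or without messages, is stable of order $\gamma$, then $\gamma\leq2$.
If the coupling is anonymous, then $\gamma\leq1$. In that case, with
$\mathbf{b}$ as in (\ref{eq:anon}), the single error
$\theta^0=-\sigma\mathbf{b}$ causes compliant users the welfare loss
\begin{equation}\label{eq:loss}
\E\sum_t\delta^t\sum_n\big[u_n^*-u_n(\ba^t)\big]\geq
(N-1)\sigma\sum_m\eta_mb_m-O(\sigma^2),\qquad\sigma\downarrow0.
\end{equation}
\end{theorem}

\emph{Proof}: The action $\ba^0$ precedes all observations, so
(\ref{eq:S}) with $\theta=0$ gives $\ba^0=\ba^*$. For a vector
$\mathbf{b}$ and small $\sigma>0$, consider the compliant play with
$\theta^0=-\sigma\mathbf{b}$ and no later errors. For this play, put
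\[
W_n=\E\sum_{t\geq1}\delta^t[u_n(\ba^t)-u_n^*],\qquad
D=\E\sum_t\delta^t\|\bx^t\|^2\leq C\sigma^\gamma.
\]

Suppose that $c_n|s'_{mn}|=b_m$ for a given $n$ and all $m\neq n$. Let
user $n$ play $a_n^*+c_n\sigma$ in slot $0$. Afterwards, let it behave
and communicate as if it had played $a_n^*$ and observed
$s_n^*-\sigma b_n$. The state of each $m\neq n$ in slot $0$ is
$s_m^*-\sigma b_m+O(\sigma^2)$. Hence an error of size $O(\sigma^2)$ in
slot $0$ makes its observation exactly $s_m^*-\sigma b_m$. From slot
$1$ on, the play then has the same law as the compliant play above, and
(\ref{eq:I}) gives
\begin{equation}\label{eq:mimic}
c_nJ_{nn}\sigma+W_n\leq C\sigma^2.
\end{equation}

In any game, we may fix $n$ and take $c_n=1$, $b_n=0$ and
$b_m=|s'_{mn}|$ for $m\neq n$. By (\ref{eq:taylor}) and the
Cauchy-Schwarz inequality, $|W_n|\leq C\sqrt{D/(1-\delta)}$. Since
$J_{nn}>0$, (\ref{eq:mimic}) shows that $D$ is at least of order
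$\sigma^2$. Thus $\gamma\leq2$.

If the coupling is anonymous, (\ref{eq:mimic}) holds for all $n$ with
the same $\mathbf{b}$. By (\ref{eq:anon}) and (\ref{eq:col}),
$\sum_nc_nJ_{nn}=(N-1)\sum_m\eta_mb_m>0$. Summing (\ref{eq:mimic}) over
$n$ gives (\ref{eq:loss}). The left side of (\ref{eq:loss}) is at most
$CD$, so $\gamma\leq1$. $\blacksquare$

\begin{remark}
In a linearly coupled game, A4 holds at every profile near $\ba^*$, so
the ratio $s_m(a_n,\ba^*_{-n})/s_m^*$ is the same for all $m\neq n$.
User $n$ can make it exactly $1-\sigma$, and the correcting error in
the proof is unnecessary. For these games, no protocol of order
$\gamma>1$ is even an ordinary Nash equilibrium of the error-free
repeated game.
\end{remark}

\section{A Stable and Self-Enforcing Protocol}
In Sections IV-A to IV-D, up to Theorem \ref{th:main}, we assume B1-B4
and that the coupling is not anonymous. In particular $N\geq3$, since a
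single edge is a star.

\subsection{Linear Ledgers}
Each user will keep a private ledger of the gains that it attributes to
the others. We arrange that the entries about user $n$ add up, to first
order, to its true discounted gain. A user who leaves the others'
ledgers bounded then has no first-order gain. The difficulty is to
clear the ledgers after an error, because the only means of doing so
are actions, which are themselves entered in the ledgers.

Let $\mathcal{Z}$ be the space of $N\times N$ matrices with zero
diagonal and zero column sums. Its dimension is $K=N(N-2)$. The
ledgers form a matrix $\xi\in\mathcal{Z}$, whose column $\xi_{\cdot m}$
is held by user $m$. The set of \emph{accounting rules} is
\[
\mathcal{Y}=\Big\{Y\in\mathcal{Z}:\ \sum_{m\neq n}Y_{nm}J_{mn}=J_{nn},
\ \forall n\Big\}.
\]
For $Y\in\mathcal{Y}$ and $k\in\mathcal{N}$, define the matrix $B(Y,k)$
by its columns:
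\begin{equation}\label{eq:B}
B(Y,k)_{\cdot m}=J_{mk}Y_{\cdot m}\quad(m\neq k),\qquad
B(Y,k)_{\cdot k}=J_{\cdot k}-\sum_{m\neq k}J_{mk}Y_{\cdot m}.
\end{equation}
It will be the change in the ledgers caused by a unit action of user
$k$. By (\ref{eq:col}) and the definition of $\mathcal{Y}$, we have
$B(Y,k)\in\mathcal{Z}$. Row $n$ of $B(Y,k)$ sums to $J_{nk}$. The
following theorem shows that, by varying the accounting rule from slot
to slot, the users can produce any change in the ledgers.

\begin{theorem}\label{th:span}
Under B1-B3, if the coupling is not anonymous, then $\mathcal{Y}$ is
non-empty and the matrices $B(Y,k)$, $Y\in\mathcal{Y}$,
$k\in\mathcal{N}$, span $\mathcal{Z}$.
\end{theorem}

\emph{Proof}: \emph{Step 1: $\mathcal{Y}$ is non-empty.} Otherwise the
linear map $Y\mapsto((YJ)_{nn})_n$ from $\mathcal{Z}$ to
$\mathbb{R}^N$ is not onto. Then some $\mathbf{c}\neq0$ satisfies
$\sum_m\sum_{n\neq m}c_nq_{mn}Y_{nm}=0$ on $\mathcal{Z}$. This means
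that there are numbers $b_m$ with $c_nq_{mn}=b_m$ for all $n\neq m$.
Every user has a neighbor, so $b_h\neq0$ for some $h$. It follows that
$h\sim n$ and $c_n\neq0$ for all $n\neq h$. If $c_h=0$, then
$b_m=c_hq_{mh}=0$ for all $m\neq h$, so every edge contains $h$. If
$c_h\neq0$, then all $b_m$ are non-zero and $q_{mn}=|b_m|/|c_n|$. In
both cases the coupling is anonymous, a contradiction.

\emph{Step 2: Dual equations.} Let $w$ be a matrix such that the
functional $\xi\mapsto\sum_{m,n}w_{mn}\xi_{nm}$ vanishes at every
$B(Y,k)$. We must show that it vanishes on $\mathcal{Z}$. For each $k$,
the affine function
\[
F_k(Y)=\sum_{m\neq k}\sum_{n\neq m}(w_{mn}-w_{kn})J_{mk}Y_{nm}
+\sum_nw_{kn}J_{nk}
\]
vanishes on the non-empty affine space $\mathcal{Y}$. Hence it is a
linear combination of the equations defining $\mathcal{Y}$. That is,
for all $Y$ with zero diagonal,
\[
F_k(Y)=\sum_n\alpha_{kn}\Big(\sum_{m\neq n}Y_{nm}J_{mn}-J_{nn}\Big)
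+\sum_m\nu_{km}\sum_{n\neq m}Y_{nm}.
\]
Increasing $w_{kk}$ decreases $\alpha_{kk}$ by the same amount, and
changes neither the functional on $\mathcal{Z}$ nor $F_j$ for
$j\neq k$. We may therefore assume that $\alpha_{kk}=0$ for all $k$.

Put $d_{mn}=w_{nn}-w_{mn}$ and $\rho_k=\nu_{kk}$. For $m\neq k$, the
coefficient of $Y_{km}$ gives $\nu_{km}=q_{mk}d_{mk}$. The remaining
coefficients and the constant term give
\begin{align}
\alpha_{kn}q_{kn}&=\rho_k,&&n\neq k,\label{eq:d1}\\
q_{mk}(d_{mk}+d_{kn}-d_{mn})&=\alpha_{kn}q_{mn},
&&m,k,n\text{ distinct},\label{eq:d2}
\end{align}
\begin{equation}\label{eq:d3}
\sum_nw_{nn}J_{nk}+\sum_{n\neq k}q_{nk}d_{kn}
+\sum_{n\neq k}\alpha_{kn}J_{nn}=0.
\end{equation}
Let $S_{kn}=d_{kn}+d_{nk}$. For an edge $k\sim n$ and any third user
$m$, apply (\ref{eq:d2}) to the triples $(n,k,m)$ and $(k,n,m)$ to get
\begin{equation}\label{eq:d4}
S_{kn}=\alpha_{km}\frac{q_{nm}}{q_{nk}}
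+\alpha_{nm}\frac{q_{km}}{q_{kn}}.
\end{equation}
Call a user \emph{universal} if it is a neighbor of all the others.
Signs below take the values $-1,0,1$. Equations (\ref{eq:d1}),
(\ref{eq:d2}) and (\ref{eq:d4}) imply, respectively:

\textbf{P1:} If $k$ is universal, every $\alpha_{kn}$, $n\neq k$, has
the sign of $\rho_k$. Otherwise $\alpha_{kn}=0$ for all $n\sim k$.

\textbf{P2:} If $\alpha_{kn}\neq0$, every neighbor of $n$ other than
$k$ is a neighbor of $k$.

\textbf{P3:} If $m\sim k\sim n$, where $m$ and $n$ are distinct and not
neighbors, then $S_{kn}$ and $\alpha_{nm}$ have the same sign.

\emph{Step 3: The matrix $\alpha$ does not have both a positive and a
negative entry.} We distinguish three cases.

First, let $G$ be complete. By P1, it suffices to rule out that
$\mathcal{P}=\{k:\rho_k>0\}$ and its complement are both non-empty. For
$k\in\mathcal{P}$ and $n\notin\mathcal{P}$, the function
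$\phi(y)=\rho_ky/q_{kn}+\rho_n/(yq_{nk})$ is strictly increasing on
$y>0$. For every third user $m$,
\[
\phi\Big(\frac{q_{mn}}{q_{mk}}\Big)=S_{kn}=
\phi\Big(\frac{q_{kn}q_{nm}}{q_{nk}q_{km}}\Big).
\]
The first equality follows from (\ref{eq:d2}) for $(m,k,n)$ and
$(m,n,k)$, and the second from (\ref{eq:d4}); both use (\ref{eq:d1}).
Hence there is $y>0$ such that $q_{mn}=yq_{mk}$ and $q_{nm}=y'q_{km}$
for all $m\neq k,n$, where $y'=yq_{nk}/q_{kn}$. Consequently, the
transposition $\pi$ of $k$ and $n$ satisfies
\begin{equation}\label{eq:perm}
q_{\pi(i)\pi(j)}=\ell_i\,q_{ij}\,\ell'_j,\quad\forall i\neq j,
\end{equation}
with $\ell_k=1/\ell_n=y'$, $\ell'_k=1/\ell'_n=y$, and all other factors
equal to $1$. The permutations that satisfy (\ref{eq:perm}) for some
positive $\ell,\ell'$ form a group. The transpositions between
$\mathcal{P}$ and its complement generate all permutations, so
(\ref{eq:perm}) holds for every $\pi$. Now take the geometric mean of
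(\ref{eq:perm}) over all $\pi$. The left side becomes independent of
$(i,j)$. Thus $q_{ij}$ is a function of $i$ times a function of $j$,
and the coupling is proportional, a contradiction.

Second, let $G$ be incomplete and have a universal user $k$. Let $n$ be
non-universal. By P1 and P3, $\alpha_{nm}=0$ for neighbors $m$ of $n$,
and $\alpha_{nm}$ has the sign of $S_{kn}$ for all other $m\neq n$. If
$n$ has a neighbor $l\neq k$, then (\ref{eq:d4}) with third user $l$
shows that $S_{kn}$ has the sign of $\rho_k$. If $k$ is the only
neighbor of $n$, choose an edge $m\sim l$ that avoids $k$, which exists
because $G$ is not a star. This edge also avoids $n$, and P2 gives
$\alpha_{nm}=0$. Hence $S_{kn}=0$. Therefore, every non-zero entry in a
non-universal row has the sign of $\rho_k$. If $k'$ is another
universal user, take two distinct users $n,m$ that are not neighbors.
Since $n$ is a neighbor of both $k$ and $k'$, the argument above shows
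that $\rho_k$, $\alpha_{nm}$ and $\rho_{k'}$ have the same sign. By P1,
this settles the second case.

Third, let no user be universal. By P1, $\alpha$ vanishes on edges.
Call an edge $k\sim n$ \emph{charged} if $S_{kn}\neq0$. If
$\alpha_{nm}\neq0$ and $k\sim m$, then $k\sim n$ by P2, and $S_{kn}$
has the sign of $\alpha_{nm}$ by P3. It thus suffices to show that $S$
has the same sign on all charged edges.

Let $k\sim n$ be charged. By (\ref{eq:d4}), every third user is a
neighbor of exactly one of $k$ and $n$. So the neighborhoods
$\mathcal{X}$ of $k$ and $\mathcal{X}'$ of $n$ partition $\mathcal{N}$.
For $m\in\mathcal{X}\setminus\{n\}$, P3 gives $\alpha_{nm}\neq0$, and
P2 puts all neighbors of $m$ in $\mathcal{X}'$. The same holds with the
two sets exchanged. Hence $G$ is bipartite with sides $\mathcal{X}$ and
$\mathcal{X}'$. Each side has at least two users, since no user is
universal. A connected graph has only one bipartition, so each endpoint
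of any charged edge is a neighbor of the whole opposite side. Let
$k'\sim n'$ be another charged edge, with $k'\in\mathcal{X}'$ and
$n'\in\mathcal{X}$. Choose $m\in\mathcal{X}\setminus\{n\}$ and
$l\in\mathcal{X}'\setminus\{k'\}$. By P3, consecutive terms of
\[
S_{kn},\quad\alpha_{nm},\quad S_{k'n},\quad\alpha_{k'l},\quad S_{k'n'}
\]
have the same sign. This completes Step 3.

\emph{Step 4: $\alpha=0$.} Replacing $w$ by $-w$ if necessary, assume
$\alpha\geq0$. Multiply (\ref{eq:d3}) by $v_k$ and sum over $k$. Since
$J\mathbf{v}=0$,
\begin{equation}\label{eq:flow}
\sum_k\sum_{n\neq k}v_kq_{nk}d_{kn}
+\sum_k\sum_{n\neq k}v_k\alpha_{kn}J_{nn}=0.
\end{equation}
Give the arc $k\to n$ the flow $v_kq_{nk}$. The flow out of $k$ is
$v_kJ_{kk}$ by (\ref{eq:col}), and the flow into $k$ is the same
because $J\mathbf{v}=0$. Hence this flow is a non-negative combination
of simple directed cycles $k_1\to\cdots\to k_j\to k_1$, $j\geq2$, along
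edges of $G$. On such a cycle, (\ref{eq:d2}) gives
$d_{k_ik_1}\leq d_{k_ik_{i+1}}+d_{k_{i+1}k_1}$ for $2\leq i<j$. So the
sum of $d$ around the cycle is at least $S_{k_1k_2}$, which is
non-negative by (\ref{eq:d4}). The first sum in (\ref{eq:flow}) is
therefore non-negative. As $v_kJ_{nn}>0$, we obtain $\alpha=0$.

\emph{Step 5: Conclusion.} For an edge $m\sim k$, we now have
$w_{kn}-w_{mn}=d_{mn}-d_{kn}=d_{mk}$ for every $n$. This follows from
(\ref{eq:d2}) if $n\neq m,k$, from (\ref{eq:d4}) if $n=m$, and from
$d_{kk}=0$ if $n=k$. Since $G$ is connected, any two rows of $w$ differ
by a multiple of $\mathbf{1}$. The columns of $Y\in\mathcal{Y}$ and of
$J$ sum to zero, so $F_k(Y)=0$ reduces to $\sum_nw_{1n}J_{nk}=0$ for
all $k$. Thus the first row of $w$, and hence every row, is a multiple
of $\mathbf{1}$. The functional therefore vanishes on $\mathcal{Z}$.
$\blacksquare$

\subsection{Dynamic Algorithm}
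By Theorem \ref{th:span}, we can fix a basis $B(Y^{(j)},k_j)$,
$j=1,\ldots,K$, of $\mathcal{Z}$. As coordinates on $\mathcal{Z}$, we
use $N-2$ off-diagonal entries of each column. Time is divided into
frames of $L\geq KN$ slots, and we assume
$\delta\geq\delta_0=2^{-1/L}$. The frame length $L$ and a threshold
$r\in(0,1]$ will be chosen below, in this order. In each slot, a
compliant user is either \emph{working} or \emph{jamming}. Initially,
all users are working and $\xi=0$.

\subsubsection{Ledger Update}
Each slot $t$ has a prescribed rule $Y^t\in\mathcal{Y}$. A working user
$m$ computes the reading
\begin{equation}\label{eq:read}
o_m^t=\eta_m(\hat s_m^t-s_m^*-s'_{mm}x_m^t)
=\sum_{k\neq m}J_{mk}x_k^t+e_m^t.
\end{equation}
This equation defines $e_m^t$, and (\ref{eq:taylor}) gives
$|e_m^t-\eta_m\theta_m^t|\leq C\|\bx^t\|^2$. The user then updates its
ledger by
\begin{equation}\label{eq:update}
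\delta\xi_{\cdot m}^{t+1}=\xi_{\cdot m}^t+o_m^tY^t_{\cdot m}
+x_m^tB(Y^t,m)_{\cdot m}.
\end{equation}
By (\ref{eq:B}) and (\ref{eq:read}), this is column $m$ of the equation
\begin{equation}\label{eq:matrix}
\delta\xi^{t+1}=\xi^t+\sum_kx_k^tB(Y^t,k)+Y^t\mathrm{diag}(e^t).
\end{equation}

\subsubsection{Announcement and Settlement}
User $m$ also has a register $\zeta_m\in\mathbb{R}^K$. At the start of
a frame, it copies its own $N-2$ ledger coordinates into $\zeta_m$ and
sets the other entries to zero. Working users play $x_m=0$ except as
follows.

The first $K(N-1)$ slots are used for announcements. For each of the
$K$ coordinates, fix a spanning tree of $G$ rooted at its owner. Assign
one slot to each edge of the tree, in order of distance from the root.
In that slot, the parent $k$ sets $x_k$ equal to the corresponding entry
of $\zeta_k$, and the child $m$ stores $o_m/J_{mk}$ in the same entry
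of $\zeta_m$.

The next $K$ slots are used for settlement. In the $j$th of them, the
rule is $Y^{(j)}$, and user $k_j$ plays $x_{k_j}=\psi_j(\zeta_{k_j})$,
where $\psi_j$ is linear. All other slots of the frame use the rule
$Y^{(1)}$.

To define $\psi_j$, suppose that a frame starts at $t=0$, all users
keep working, and $e=0$. After the announcements, every register holds
the coordinates of $\xi^0$. By (\ref{eq:matrix}),
\[
\delta^{KN}\xi^{KN}=M\xi^0+
\sum_{j=1}^K\delta^{K(N-1)+j-1}\psi_j(\xi^0)B(Y^{(j)},k_j)
\]
for a linear map $M$ of $\mathcal{Z}$ that does not depend on the
$\psi_j$. There is a unique choice of the $\psi_j$ that makes the right
side identically zero. We make this choice. Its coefficients are
bounded uniformly over $\delta\in[1/2,1]$.

\subsubsection{Alarms}
After the updates of slot $t$, a working user $m$ computes
\[
z_m^t=\max\big\{|x_m^t|,\ |o_m^t|,\ \|\xi_{\cdot m}^{t+1}\|,\
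\|\zeta_m\|\big\}
\]
and raises an alarm with probability $\min\{1,(z_m^t/r)^2\}$. The alarm
is \emph{early} if $t$ is among the first $N$ slots of its frame, and
\emph{late} otherwise. A user who raises an alarm sets its ledger and
register to zero and starts jamming in the next slot. It jams until the
end of the current frame if the alarm is early, and until the end of
the next frame if it is late. While jamming, it ignores its
observations. Afterwards, it resumes working.

At the start of a frame, each compliant user is thus either working
with $\|\xi_{\cdot m}\|\leq r$, or due to jam until the end of that
frame with a zero ledger. We call all such configurations
\emph{admissible}. A working user always has $\|\zeta_m\|\leq r$ and
hence $|x_m|\leq Cr$, so its action is feasible for small $r$.

By B4 and the continuity of $f_m$, if $|x_m|$ is small and a neighbor
of $m$ jams, then $|s_m-s_m^*|$ exceeds a fixed positive number. We can
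therefore fix $\epsilon>0$, independent of $L$, $r$ and $\delta$, such
that the following holds for all small $r$ whenever
$\|\theta^t\|\leq\epsilon$. A working user with a jamming neighbor
raises an alarm with probability one, and
$|\sum_mY^t_{nm}\eta_m\theta_m^t|\leq\kappa/2$ for all $n$. Call a
frame \emph{calm} if $\|\theta^t\|\leq\epsilon$ in all its slots, and
number these slots $1,\ldots,L$. We obtain:

\textbf{Spreading property:} If a compliant user jams in slot $i$ of a
calm frame, then every user joined to it by a path of compliant users
jams in all slots of that frame from $i+N-1$ on.

We write $\Theta$ for the sum of $\|\theta^t\|^2$ over a frame. A frame
that is not calm has $\Theta>\epsilon^2$. On such a frame, every
bounded quantity is at most $C\Theta$.

\subsection{Incentives}
The following theorem allows the deviator any strategy. In particular,
it may misreport its ledger, corrupt the announcements of others, or
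refuse to settle.

\begin{theorem}\label{th:inc}
Assume B1-B4 and that the coupling is not anonymous. There is $L$ such
that, for all sufficiently small $r$ and all $\delta\in[\delta_0,1)$,
the protocol is self-enforcing. Moreover, if the error process does not
depend on the play, then a user's gain from deviating, relative to
complying, is at most
\begin{equation}\label{eq:gain}
C\,\E\sum_t\delta^t\big(\|\theta^t\|^2+\|\bx^t\|^2\big),
\end{equation}
where $\bx^t$ refers to the compliant play. The constants do not depend
on $\delta$.
\end{theorem}

\emph{Proof}: Let user $n$ follow any strategy, and let the users in
$\mathcal{H}=\mathcal{N}\setminus\{n\}$ comply. Define
\[
\Phi^t=\sum_{m\in\mathcal{H}}\xi_{nm}^t,\qquad
g^t=u_n(\ba^t)-u_n^*+\sum_mY_{nm}^t\eta_m\theta_m^t.
\]
Suppose that all users in $\mathcal{H}$ are working in slot $t$. Sum
the entries $(n,m)$, $m\in\mathcal{H}$, of (\ref{eq:matrix}). Row $n$
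of $B(Y^t,k)$ has a zero diagonal entry and sums to $J_{nk}$. Hence
$\delta\Phi^{t+1}-\Phi^t=(J\bx^t)_n+(Y^te^t)_n$, where $\Phi^{t+1}$ is
evaluated before any erasure. By (\ref{eq:taylor}),
\begin{equation}\label{eq:key}
\big|g^t-(\delta\Phi^{t+1}-\Phi^t)\big|\leq C\|\bx^t\|^2.
\end{equation}

We next bound this remainder by the probability of an alarm. Choose
$m\sim n$, and let $x_n'$ be $x_n$ truncated to a small fixed interval
around zero. If $x_n\geq0$, monotonicity and (\ref{eq:taylor}) give
\[
s_m(\ba)-s_m^*\leq s_m(a_n^*+x_n',\ba_{-n})-s_m^*
\leq-\tfrac12|s'_{mn}|x_n'+C\max_{k\in\mathcal{H}}|x_k|.
\]
The case $x_n<0$ is symmetric, and $|x_n|\leq C|x_n'|$. With
(\ref{eq:read}), it follows that
\begin{equation}\label{eq:detect}
\|\bx^t\|\leq C\Big(\max_{k\in\mathcal{H}}\{|x_k^t|,|o_k^t|\}
+\|\theta^t\|\Big).
\end{equation}
Let $p^t$ be the probability, given the play and the errors up to slot
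$t$, that some user in $\mathcal{H}$ raises an alarm after this slot.
Since $r\leq1$ and $\bx^t$ is bounded, (\ref{eq:detect}) gives
$\|\bx^t\|^2\leq C(p^t+\|\theta^t\|^2)$. Also $|\Phi^t|\leq N$.
Therefore, there is $C_0\geq N$, independent of $L$, $r$ and $\delta$,
such that $|g^t|\leq C_0$ in every slot and
\begin{equation}\label{eq:slot}
|\delta\Phi^{t+1}|\leq C_0,\qquad
g^t\leq\delta\Phi^{t+1}-\Phi^t+C_0\big(p^t+\|\theta^t\|^2\big)
\end{equation}
whenever all users in $\mathcal{H}$ are working. Put
$\Lambda=2(N+2)C_0$, and choose $L\geq KN$ with
\begin{equation}\label{eq:L}
\kappa(L-2N)/4\geq\Lambda+(N+3)C_0.
\end{equation}

At the start of a frame, define $U=-\Phi$ if all users in $\mathcal{H}$
are working, and $U=-\Lambda$ otherwise. Note that $U\leq C_0$. Let
$U^+$ be the value at the start of the next frame. Number the slots of
the frame $1,\ldots,L$, and put $R=\sum_{i=1}^L\delta^{i-1}g^i$. We
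claim that, conditionally on the past,
\begin{equation}\label{eq:frame}
\E[R+\delta^LU^+]\leq U+C\,\E\Theta.
\end{equation}
We use two observations. Every component of $G$ with $n$ removed
contains a neighbor of $n$. In a calm frame, each slot in which such a
neighbor jams contributes at most $-\kappa/4$ to $R$.

First, suppose that a user in $\mathcal{H}$ jams in slot $1$. If the
frame is calm, the spreading property shows that a neighbor of $n$ jams
from slot $N$ on. Thus
\[
R+\delta^LU^+\leq(N+1)C_0-\kappa(L-N)/4\leq-\Lambda=U.
\]
If the frame is not calm, the excess over $U$ is at most $C\Theta$.
This proves (\ref{eq:frame}) in the first case.

Second, suppose that all users in $\mathcal{H}$ are working in slot
$1$. Let $\mathcal{E}$ be the event that one of them raises an alarm
during the frame. Let $i_0$ be the slot of the first such alarm, with
$i_0=L$ if there is none. By (\ref{eq:slot}),
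\[
R+\delta^LU^+\leq U+C_0\sum_{i\leq i_0}p^i+C_0\Theta+Q,\qquad
Q=\delta^{i_0}\Phi^{i_0+1}+\sum_{i>i_0}\delta^{i-1}g^i+\delta^LU^+.
\]
Outside $\mathcal{E}$, we have $Q=0$. On $\mathcal{E}$, in a calm
frame, a neighbor of $n$ jams in all slots from $i_0+N$ on. If
$i_0\leq N$, then (\ref{eq:L}) gives
\[
Q\leq(N+2)C_0-\kappa(L-2N)/4\leq-C_0.
\]
If $i_0>N$, the alarm is late, so $U^+=-\Lambda$ and
\[
Q\leq(N+1)C_0-\Lambda/2=-C_0.
\]
Allowing for frames that are not calm, we have
$Q\leq-C_0\mathbb{I}_{\mathcal{E}}+C\Theta$ on every sample path. Since
$\E\sum_{i\leq i_0}p^i=\Pr(\mathcal{E})$, (\ref{eq:frame}) follows.

Multiply (\ref{eq:frame}) for frame $j=0,1,\ldots$ by $\delta^{jL}$ and
sum. The quantity $U$ is bounded and initially zero, and
$\delta^L\geq1/2$. Hence
\begin{equation}\label{eq:upperg}
\E\sum_t\delta^tg^t\leq C\,\E\sum_t\delta^t\|\theta^t\|^2.
\end{equation}
By the definition of $g^t$ and $\|\theta^t\|\leq1$, this implies
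(\ref{eq:I}).

Finally, evaluate $\Phi$ after erasures. Then (\ref{eq:key}) can fail
only if a user in $\mathcal{H}$ jams in slot $t$ or $t+1$. In that case
its left side is bounded, while
$\|\bx^t\|+\|\bx^{t+1}\|\geq\min_m(\bar a_m-a_m^*)>0$. So
(\ref{eq:key}) always holds with right side
$C(\|\bx^t\|^2+\|\bx^{t+1}\|^2)$. Telescoping gives, for every strategy
of user $n$,
\begin{equation}\label{eq:two}
\Big|\E\sum_t\delta^tg^t\Big|\leq C\,\E\sum_t\delta^t\|\bx^t\|^2.
\end{equation}
Apply (\ref{eq:upperg}) to the deviation and (\ref{eq:two}) to the
compliant play. If the errors do not depend on the play, the error
terms in $g^t$ cancel in the difference, and (\ref{eq:gain}) follows.
$\blacksquare$

\begin{remark}\label{rm:belief}
Consider the linear belief
$\tilde s_n(a_n)=s_n^*-\lambda_n(a_n-a_n^*)$ with
$\lambda_n=\eta_n^{-1}\partial f_n(a_n^*,s_n^*)/\partial a_n$. For
$f_n=a_n^{\beta_n}s_n$, this is the belief used in
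\cite[Theorem 3]{LCG} to make $\ba^*$ a CE. We have
$u_n-u_n^*=\eta_n[s_n-\tilde s_n(a_n)]+O(\|\bx\|^2)$. Without errors,
(\ref{eq:two}) therefore gives
\[
\Big|\E\sum_t\delta^t\big[s_n(\ba^t)-\tilde s_n(a_n^t)\big]\Big|
\leq C\,\E\sum_t\delta^t\|\bx^t\|^2
\]
for every strategy of user $n$. In this sense the protocol makes the
slope of the belief correct, and not only its value at the target.
\end{remark}

\subsection{Stability of the Pareto Boundary}
It remains to show that errors do not lead to frequent or lasting
punishments.

\begin{theorem}\label{th:stab}
Assume B1-B4 and that the coupling is not anonymous. Let $L$ be as in
Theorem \ref{th:inc}, let $r$ be sufficiently small, and let all users
comply. For every $\delta\in[\delta_0,1)$, every error process and
every $T$,
\begin{equation}\label{eq:gainT}
\sum_{t<T}\E\|\bx^t\|^2\leq C\sum_{t<T}\E\|\theta^t\|^2.
\end{equation}
In particular, the protocol is stable. If it is started in any
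admissible configuration and there are no errors, then
$\E\|\bx^t\|^2\leq C2^{-t/L}$. The constants do not depend on $\delta$.
\end{theorem}

\emph{Proof}: Let $X$ be the sum of $\|\bx^t\|^2$ over a frame, so that
$X\leq\Lambda_2:=L\max_n\bar a_n^2$. At the start of a frame, define
$V=\Lambda_1\|\xi\|^2$ if all users are working, and $V=\Lambda_2$
otherwise. We show that, for large $\Lambda_1$ and conditionally on the
past,
\begin{equation}\label{eq:lyap}
\E[X+2V^+]\leq V+C'\,\E\Theta,
\end{equation}
where $V^+$ is the next value of $V$. Here $C'$ may depend on $r$ and
$\Lambda_1$. Until (\ref{eq:lyap}) is proved, $C$ may depend on $L$ but
not on $r$ or $\Lambda_1$. On a frame that is not calm,
$X+2V^+\leq C'\Theta$ by boundedness.

First, suppose that some user jams in slot $1$. In a calm frame, all
users jam from slot $N$ on, so every alarm in the frame is early. All
users then begin the next frame working, with zero ledgers. Thus
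$X+2V^+\leq\Lambda_2=V$.

Second, suppose that all users start working, with ledgers $\xi$. Let
$i_0$ be the slot of the first alarm, with $i_0=L$ if there is none,
and put $\bar e=\max_{i\leq i_0}\|e^i\|$. Up to slot $i_0$, all
actions, readings, registers and ledgers are fixed linear functions of
$\xi$ and $e^1,\ldots,e^{i_0}$. Hence
\[
\|\bx^i\|\leq\|z^i\|\leq C(\|\xi\|+\bar e),\qquad i\leq i_0.
\]
Also $\|\bx^i\|\leq Cr$, so (\ref{eq:read}) gives
$\bar e\leq C\sqrt\Theta+Cr(\|\xi\|+\bar e)$. For small $r$, we
conclude that
\begin{equation}\label{eq:small}
\bar e\leq C\big(\sqrt\Theta+r\|\xi\|\big),\qquad
\sum_{i\leq i_0}\|z^i\|^2\leq C\big(\|\xi\|^2+\Theta\big).
\end{equation}
The probability of an alarm in the frame is therefore at most
$Cr^{-2}(\|\xi\|^2+\E\Theta)$.

If there is no alarm, then $X\leq C(\|\xi\|^2+\Theta)$. By the choice
of the $\psi_j$, the final ledger matrix $\xi^+$ is a linear function
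of $e^1,\ldots,e^L$ alone. So (\ref{eq:small}) gives
$\|\xi^+\|^2\leq\frac14\|\xi\|^2+C\Theta$ for small $r$.

If there is an alarm and the frame is calm, there are two
possibilities. If some alarm is late, then $V^+=\Lambda_2$. If all
alarms are early, the spreading property and $L\geq2N$ show that every
user has raised one, so $V^+=0$. In both cases $X+2V^+\leq3\Lambda_2$.
Altogether,
\[
\E[X+2V^+]\leq\big(C+\tfrac12\Lambda_1+C\Lambda_2r^{-2}\big)\|\xi\|^2
+C'\,\E\Theta.
\]
Choosing $\Lambda_1$ large proves (\ref{eq:lyap}).

To obtain (\ref{eq:gainT}), set $\theta^t=0$ for $t\geq T$, which does
not affect the earlier actions, and sum (\ref{eq:lyap}) over the
frames, starting from $V=0$. Multiplying (\ref{eq:gainT}) by
$(1-\delta)\delta^{T-1}$ and summing over $T\geq1$ gives (\ref{eq:S})
with $\gamma=2$. Without errors, (\ref{eq:lyap}) shows that $\E V$ is
at least halved in each frame and that $\E X\leq\E V$. Since $V$ is
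bounded on admissible configurations, the last statement follows.
$\blacksquare$

\begin{remark}
If $\|\theta^t\|\leq\sigma$ for all $t$, the welfare loss is
$O(\sigma^2)$ per slot by (\ref{eq:gainT}). If these errors do not
depend on the play, (\ref{eq:gain}) shows that the gain from deviating
is also $O(\sigma^2)$ per slot, in discounted average. Both bounds are
uniform in $\delta\in[\delta_0,1)$.
\end{remark}

We can now state the complete characterization.

\begin{theorem}\label{th:main}
Assume B1-B4. There is $\delta_0<1$ such that, for every
$\delta\in[\delta_0,1)$, the following are equivalent:
\begin{enumerate}
\item the coupling at $\ba^*$ is not proportional and $G$ is not a
star;
\item there is a stable, self-enforcing, message-free protocol;
\item there is a stable, self-enforcing protocol with messages.
\end{enumerate}
The largest order of stability of a self-enforcing protocol is $2$ if
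these conditions hold and $1$ if they fail. In both cases it is
attained by a message-free protocol.
\end{theorem}

\emph{Proof}: Theorems \ref{th:inc} and \ref{th:stab} show that 1)
implies 2), which implies 3). Theorem \ref{th:upper} shows that 3)
implies 1), and gives both upper bounds on the order.

It remains to attain order $1$ under anonymous coupling. Keep the
frames and the jamming rule, but drop the ledgers and registers. A
working user plays $a_m^*$ and raises an alarm with probability
$\min\{1,|o_m^t|/r\}$. Redefine $\Theta$ as the sum of $\|\theta^t\|$
over a frame.

For incentives, put $\Phi=0$ and $g^t=u_n(\ba^t)-u_n^*$. When all users
other than $n$ are working, (\ref{eq:detect}) and boundedness give
$g^t\leq C\|\bx^t\|\leq C_0(p^t+\|\theta^t\|)$. With this in place of
(\ref{eq:slot}), and $L$ chosen by (\ref{eq:L}), the proof of
(\ref{eq:frame}) is unchanged. Summing over the frames gives
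(\ref{eq:I}).

For stability, put $V=0$ if all users start a frame working, and
$V=\Lambda_2$ otherwise. In the former case, $\bx^t=0$ and
$o_m^t=\eta_m\theta_m^t$ up to the first alarm, so an alarm has
probability at most $Cr^{-1}\E\Theta$. The rest of the proof of
(\ref{eq:lyap}) is unchanged, and it gives (\ref{eq:S}) with
$\gamma=1$. $\blacksquare$

As an illustrative example of the role of non-proportional coupling,
consider three users with indices taken modulo $3$ and
\[
u_n(\ba)=a_n^{8/5}s_n(\ba),\qquad
s_n(\ba)=\big(\tfrac{13}{4}-\tfrac32a_{n+1}-\tfrac12a_{n-1}\big)^+.
\]
The point $\ba^*=(1,1,1)$ maximizes $\sum_n\log u_n$, and the belief
slope in Remark \ref{rm:belief} is $\lambda_n=2$. The best response
update of \cite{LCG} becomes
$a_n^{t+1}=\frac{8}{13}(a_n^t+s_n^t/2)$. Its Jacobian has eigenvalues
$0$ and $(12\pm2\sqrt3\,i)/13$, so it is locally stable. If user $1$
holds its action at $1+\sigma$ for small $\sigma$, users $2$ and $3$
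settle at $1+2\sigma$ and $1-2\sigma$. The user who is hit harder backs
off, and the other takes its place. The state of user $1$ then falls by
$2\sigma$, exactly as its belief predicts. This calculation concerns
only constant deviations in a specially chosen game. The ledgers
produce the same first-order effect for arbitrary deviations whenever
the coupling is not anonymous.

\subsection{Discussions}
\subsubsection{Anonymous vs. Non-Anonymous Coupling}
Table I summarizes the two cases. Proportional coupling is what allows
the users in \cite{LCG} to reach the Pareto boundary with fixed
beliefs. The same property hides the source of a deviation. Therefore,
these games are easy to coordinate but costly to police. A second
bottleneck or some spatial reuse can remove the obstruction, as the
examples in Section II-C show.

\subsubsection{Ledgers vs. Transfers}
Several ingredients of the protocol have known counterparts. The set
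$\mathcal{Y}$ is a local version of the balanced transfers used in
partnerships and repeated games \cite{Legros,FLM}. The idea of making
a user's account depend only on the signals of the others appears in
\cite{KM}. Control of a user's payoff by its opponents underlies
belief-free equilibria \cite{Ely} and zero-determinant strategies
\cite{Press}. The alarms are randomized versions of the temporary
punishments of \cite{Green}. The new step is Theorem \ref{th:span}. It
shows that privately held accounts can be settled through the
interference channel, by actions that are subject to the same
accounting. Jamming is then needed only against second-order gains,
which is why its expected cost is quadratic in the errors.

\subsubsection{Scope of the Results}
The protocol requires synchronized slots and offline knowledge of the
game, and its constants depend on the game. It sends no signals in the
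absence of errors and deviations, but after an error the actions do
carry information. The equilibrium concept is Nash equilibrium; we do
not claim that jamming is sequentially rational. Finally, as in
\cite{LCG}, Pareto optimality refers to action profiles. When the
utility region is not convex, time sharing can do better, and Theorem
\ref{th:upper} does not restrict schemes such as those of
\cite{Xiao,Zame}.

\section{Conclusion}
We have determined when an interior Pareto-optimal point of a game
satisfying B1-B4 can be sustained by a stable and self-enforcing
protocol among sufficiently patient users. Proportional coupling and
star graphs are the only obstructions, and message exchanges do not
remove them. In all other cases, private linear ledgers and rare
punishments suffice, and observation errors cause only a quadratic loss
of welfare. Extensions to one-way interference, to deviations by
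coalitions, and to users who must learn the coupling coefficients
remain open.

\begin{table}[h]
\centering
\caption{Self-enforcing protocols under B1-B4 with patient users.}
\begin{tabular}{|c||c|c|c|}\hline
Coupling & Largest order of stability &
Welfare cost of an error of size $\sigma$ & Random access graphs\\
\hline\hline
Anonymous & $1$ & of order $\sigma$ in the worst case &
complete graphs and stars\\ \hline
Not anonymous & $2$ & $O(\sigma^2)$ & all other connected graphs\\
\hline
\end{tabular}
\end{table}

\end{document}
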